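# The Bit Cost of Distributed Cooperative Learning on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents observes private signals and must find which of $m$ hypotheses generates them. We determine how many bits the agents need to exchange in order to learn nearly as fast as a centralized observer. The answer holds for each connected graph and each finite, commonly known model with bounded likelihood ratios. It is tight up to polylogarithmic factors in bits and observations, and an additive $n$ bits. It is the least cost of a mean-square contraction of the summed belief updates, where each cluster of a hierarchical partition pays its length scale times a point-to-point rate–distortion function. When the likelihoods are bounded below, this becomes a low-rank approximation problem. The lower bound covers all interactive protocols, and the upper bound adds and compresses vectors along a tree. As an application, the same sensors on the same two-dimensional torus need $\tilde\Theta(n)$ or $\tilde\Theta(n^{5/4})$ bits, depending only on their placement.

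## I. Introduction

In sensor and social networks, evidence is collected in many places and is expensive to move. Non-Bayesian learning rules pool it by letting neighbors combine their beliefs, and they find the true hypothesis exponentially fast [2]–[4]. Their messages have one entry per hypothesis, which is a burden when the hypotheses are many.

Toghani and Uribe [1], building on compressed gossip [5], showed that log-belief updates can be passed through any operator satisfying
$$\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2 \tag{1}$$
with no loss in the asymptotic rate. Other rules quantize beliefs adaptively [6], share one coordinate [7], or share one sampled hypothesis [8]. These results show that particular schemes work. They leave open how many bits a given network and model require, and whether a protocol of a different kind could be much cheaper than compressing beliefs.

Communication lower bounds for inference mostly concern a fusion center or a shared blackboard. They treat particular parametric families [9]–[11], worst-case families of $m$ hypotheses [12], or an arbitrary pair of hypotheses [12], [13]. Arbitrary hypothesis classes have been characterized for statistical queries and local privacy [14], [15], where there is no graph. On networks, sharp results concern particular tasks, such as Gaussian sums [16], [17], specific Boolean functions [18], [19], worst-case stochastic optimization [20], and halfspace learning [21]. We know of no earlier characterization in which both the graph and the model are arbitrary.

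This paper gives such a characterization for learning at nearly the centralized speed. There are three contributions.

- We prove that every fast protocol, however interactive and nonlinear, yields an additive statistic that satisfies a network version of (1) and is about as cheap to transmit.
- We give an algorithm that learns from any such statistic at a matching cost. It uses a compression operator that can be applied repeatedly along a tree without amplifying earlier errors.
- When likelihoods are bounded below, as in [1], we reduce the cost to ranks of submatrices, and we evaluate it for a family of models on tori.

Our setting differs from [1] in that one hypothesis is true and the graph and likelihoods are commonly known. We count observations and bits, but not computation or latency.

Several tools are borrowed. The lower bound uses Jayram's inequality [22], brought to statistics in [10], the Efron–Stein decomposition with its noise operator [25], and tree embeddings [23], applied to communication in [19]. The algorithm uses channel simulation [24], elimination by statistical queries as in [14], and Dasgupta's measure of progress by distant pairs [26].

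Section II states the model, the algorithm and the results. Sections III and IV prove the lower and upper bounds. Section V derives the rank formula and the example, and Section VI concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $\bar C=[n]\setminus C$. Entropy $H$, mutual information $I$, divergence $D_{\rm KL}$ and $\log$ are in base two. Given a prior $\pi$, vectors are indexed by its support, with $\langle x,x'\rangle=\sum_\theta\pi(\theta)x(\theta)x'(\theta)$ and $\|x\|^2=\langle x,x\rangle$. Vectors on fewer coordinates are padded with zeros. Matrices are bold, with the usual norms $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The letter $c$ denotes a small positive absolute constant.

## II. Problem Setup and Main Results

We first define the least number of bits needed for fast learning. We then define the quantity that characterizes it and the algorithm that attains it.

**Social Learning Problem:** There are $n\ge2$ agents on a connected undirected graph, and a set $\Theta$ of $m\ge2$ hypotheses. In round $\tau$, agent $i$ observes a signal $S_i^\tau\sim\ell_i(\cdot|\theta^\star)$ in a finite alphabet, where $\theta^\star\in\Theta$ is unknown. Signals are independent across agents and rounds. We measure error by the distance
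$$d(\theta,\theta')^2=\sum_{i=1}^n\sum_s\frac{\big(\ell_i(s|\theta)-\ell_i(s|\theta')\big)^2}{\min_{\vartheta\in\Theta}\ell_i(s|\vartheta)}. \tag{2}$$

**Assumption 1.** There is $\alpha\in(0,1]$ such that, for all $i$, $s$ and $\theta\ne\theta'$,

(a) $\ell_i(s|\theta)\ge\alpha\,\ell_i(s|\theta')>0$;

(b) $0<d(\theta,\theta')\le1$.

Part (a) allows alphabets of any size. The upper bound in (b) fixes the unit of time. A more informative round can be split into shorter ones in which each signal arrives with probability $p$, and this multiplies $d^2$ by $p$. Let $\kappa$ be the ratio of the largest to the smallest distance between distinct hypotheses, and put
$$\lambda=\log(2nm\kappa),\qquad L=\lceil\log n\rceil .$$
The notation $\tilde\Theta$ hides powers of $\lambda$.

**Communication Protocols:** The agents collect $t$ rounds of signals and communicate for $N$ synchronous steps, where $N$ is any number fixed by the protocol. In each step an agent may send any binary string to each neighbor. The string may depend on its signals, on the messages it has received, and on public randomness. A nonempty message is charged its length plus a time stamp of $\lceil\log N\rceil$ bits, so that silence does not convey information for free. The *cost* is the worst-case total charge.

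A protocol has *accuracy* $r$ if, for every $\theta^\star$, with probability at least $0.9$ all agents output hypotheses within distance $r$ of $\theta^\star$. A family of protocols has *slowdown* $\sigma\ge1$ if it attains every accuracy $r\in(0,1]$ from $\lceil\sigma/r^2\rceil$ rounds. Let $B(\sigma)$ be the least uniform bound on the cost of such a family.

Even a centralized observer needs order $r^{-2}$ rounds to separate two hypotheses at distance $r$. By the Bhattacharyya bound, centralized maximum likelihood prefers $\theta$ to $\theta^\star$ with probability at most $\exp(-t\alpha\, d(\theta,\theta^\star)^2/8)$. It therefore has slowdown $8\alpha^{-1}\ln(10m)$. By *nearly centralized speed* we mean $\sigma=\lambda^{O(1)}$.

**Belief Updates:** A prior $\pi$ is *balanced at scale* $r\in(0,1]$ if its support has diameter at most $r$ and every subset of $\Theta$ of diameter at most $r/2$ has mass at most $1/2$. For such a pair $(\pi,r)$, set $t_0=\lfloor r^{-2}\rfloor$ and
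$$q_i(s)=\sum_\theta\pi(\theta)\ell_i(s|\theta),\qquad y_i(s;\theta)=\frac{\ell_i(s|\theta)}{q_i(s)}-1,\qquad Y(\theta)=\sum_{i=1}^n\sum_{\tau\le t_0}y_i(S_i^\tau;\theta).$$
Bayes' rule sends $\pi(\theta)$ to $\pi(\theta)(1+y_i(s;\theta))$. Thus $Y$ is the sum of the agents' relative belief updates. Let $\mathbb P_0,\mathbb E_0$ refer to independent signals with laws $q_i$, and let $\mathbb P_\theta,\mathbb E_\theta$ refer to hypothesis $\theta$.

**Hierarchies and Sketches:** A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_L$ of the agents, each refining the next, with $\mathcal P_L=\{[n]\}$. Any two agents in a cluster of $\mathcal P_j$ must be fewer than $2^j$ hops apart, so $\mathcal P_0$ consists of singletons. Clusters at different levels are regarded as distinct, and they form a rooted tree. A cluster $C\in\mathcal P_j$ has weight $w_C=2^j$. The symbol $\sum_C$ ranges over all clusters other than the root.

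A *sketch* consists of a hierarchy, a *home* cluster $h(\theta)$ for each $\theta$, and real functions $g_i(s;\theta)$. These functions must have mean zero under $q_i$ and must vanish for $i\notin h(\theta)$. Put
$$G(\theta)=\sum_{i=1}^n\sum_{\tau\le t_0}g_i(S_i^\tau;\theta).$$
In analogy with (1), the sketch is *$\omega$-contractive* if
$$\mathbb E_0\|G-Y\|^2\le(1-\omega)\,\mathbb E_0\|Y\|^2. \tag{3}$$

Let $\Theta_C$ be the set of hypotheses whose home is a strict ancestor of $C$. The partial sum that must leave $C$ is
$$G_C(\theta)=\sum_{i\in C}\sum_{\tau\le t_0}g_i(S_i^\tau;\theta),\qquad\theta\in\Theta_C .$$
Its Shannon rate–distortion function is $R_C(D)=\min\{I(G_C;\hat G_C):\mathbb E_0\|G_C-\hat G_C\|^2\le D\}$. Since $G_C$ takes finitely many values, the minimum is attained by a finite-valued $\hat G_C$. Our main quantity is
$$\mathcal R(\omega)=\sup_{(\pi,r)\ \rm balanced}\ \inf\Big\{\sum_Cw_C\big(1+R_C(D_C)\big)\ :\ \omega\text{-contractive sketch},\ \sum_CD_C\le\omega^3\Big\}. \tag{4}$$
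No protocol appears in (4), and each rate is that of a single source coded on its own.

**Compression Operator:** Fix a balanced prior and a feasible point of (4) with value $\Lambda\le2\mathcal R(\omega)$. Let $\rho_C$ be the law of an optimal $\hat G_C$. Put $J=\lceil10L\omega^{-3}\rceil$ and $\beta_C=\omega^3w_C/\Lambda$. For a law $\nu$ on the support of $\rho_C$, write $\bar\nu$ for its mean and set
$$\psi_C(\nu)=\frac1J\,\mathbb E_{V\sim\nu}\|V\|^2+\beta_CD_{\rm KL}(\nu\|\rho_C).$$
Given an input $x$, let $\nu_x$ minimize $\|\bar\nu-x\|^2+\psi_C(\nu)$. The operator $Q_C(x)$ returns the average of $J$ independent draws from $\nu_x$. The draws are transmitted by channel simulation (Lemma 6).

**Main Algorithm:** Each cluster appoints one of its members as its head. A *pass* takes $t_0$ fresh rounds of signals and moves up the hierarchy.

- At level zero, agent $i$ forms the vector $\sum_\tau g_i(S_i^\tau;\cdot)$. At higher levels, a head adds the vectors received from its children.
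- For each $\theta$ with home $C$, the head of $C$ keeps coordinate $\theta$ as the score $U(\theta)$.
- The head restricts its vector to $\Theta_C$, obtaining $x_C$, and sends $Q_C(x_C)$ along a shortest path to the head of its parent. The parent uses the centered vector $\hat x_C=Q_C(x_C)-\mathbb E_0Q_C(x_C)$.

A pass is aborted if its messages would exceed a budget $\bar B$. Put $\delta=\alpha\omega/256$ and $M=48/(\alpha\delta)$. Let $T(\theta)$ be $U(\theta)$ clipped to $[-M,M]$, or zero if the pass is aborted. Without communicating, all agents can compute
$$\Phi(\theta,\theta')=\mathbb E_{\theta'}T(\theta),\qquad\bar\Phi(\theta)=\sum_{\theta'}\pi(\theta')\Phi(\theta,\theta'),$$
$$\Gamma=\{\theta\in\operatorname{supp}\pi:\Phi(\theta,\theta)-\bar\Phi(\theta)\ge\delta/2\}.$$
The budget $\bar B$ and the number of repetitions $K$ are fixed in Section IV.

> **Algorithm 1** Learning with Hierarchically Compressed Beliefs
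>
> **Input:** accuracy $r_\star$ and ratio $\omega$.
>
> Set $\mathcal V:=\Theta$ and $r:=\operatorname{diam}\Theta$. While $r>r_\star$ and $|\mathcal V|>1$:
>
> 1. If no two members of $\mathcal V$ are more than $r/2$ apart, halve $r$ and return to the start of the loop.
> 2. Let $\pi$ be the law of the first entry of a uniformly random ordered pair in $\mathcal V$ at distance more than $r/2$. Choose a sketch and operators for $(\pi,r)$ as above.
> 3. Run $K$ passes. The head of $h(\theta)$ averages the values $T(\theta)$ into $\hat\Phi(\theta)$.
> 4. If $\hat\Phi(\theta)\ge\bar\Phi(\theta)+\delta/4$ for some $\theta\in\Gamma$, broadcast the first such $\theta$ and delete from $\mathcal V$ every $\theta'$ with $\Phi(\theta,\theta')<\bar\Phi(\theta)+\delta/8$. Otherwise delete $\Gamma$.
>
> **Output:** the first member of $\mathcal V$, or any hypothesis if $\mathcal V$ is empty.

**Theorem 1 (Lower Bound).** *Let Assumption 1 hold. For every $\sigma\ge1$ and $0<\omega\le c/(\sigma^4L)$,*
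$$\mathcal R(\omega)\le O(\lambda^4\omega^{-6})\,\big(B(\sigma)+n\big).$$

**Theorem 2 (Upper Bound).** *Let Assumption 1 hold. For every $0<\omega\le c\alpha^2/L^3$, Algorithm 1 has slowdown $(\lambda/\omega)^{O(1)}$ and cost at most $(\lambda/\omega)^{O(1)}\mathcal R(\omega)$.*

Together, the two theorems give the characterization.

**Corollary 1 (Bit Cost of Fast Learning).** *For every constant $a\ge1$ there are constants $a',a''$ such that, on every connected graph and for every model satisfying Assumption 1 with $\alpha\ge\lambda^{-a}$,*
$$\lambda^{-a''}B(\lambda^{a''})\ \le\ \mathcal R(\lambda^{-a'})\ \le\ \lambda^{a''}\big(B(\lambda^a)+n\big).$$
*The first inequality is achieved by Algorithm 1.*

When likelihoods are bounded below, the rates in (4) can be replaced by ranks. Define matrices with rows $\theta$ and columns $(i,s)$ by
$$\mathbf Y_{\theta,(i,s)}=\sqrt{\pi(\theta)q_i(s)}\;y_i(s;\theta),\qquad\mathbf G_{\theta,(i,s)}=\sqrt{\pi(\theta)q_i(s)}\;g_i(s;\theta).$$
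Then (3) reads $\|\mathbf G-\mathbf Y\|_F^2\le(1-\omega)\|\mathbf Y\|_F^2$. Let $\mathbf G_C$ be the block with rows in $\Theta_C$ and columns belonging to agents in $C$. Define
$$\mathcal K(\omega)=\sup_{(\pi,r)\ \rm balanced}\ \min_{\omega\text{-contractive sketch}}\ \sum_Cw_C\,(1+\operatorname{rank}\mathbf G_C). \tag{5}$$

**Theorem 3 (Rank Formula).** *Let Assumption 1 hold, and suppose also that $\ell_i(s|\theta)\ge\alpha$ for all $i,s,\theta$. For $0<\omega\le\alpha/2048$,*
$$\frac\alpha4\,\mathcal K(\omega/4)\le\mathcal R(\omega)\le\log(1+4L\omega^{-3})\,\mathcal K(\omega).$$
*Consequently, Corollary 1 holds for these models with $\mathcal K$ in place of $\mathcal R$.*

**Interpretation:** Fast learning is cheap exactly when a noticeable fraction of the likelihood matrix is captured by a matrix of low rank across the boundaries of large clusters. This resembles the structure of hierarchical matrices [27]. Choosing $G\ne Y$ lets the network ignore evidence that is expensive to move. The homes let each hypothesis be checked near its evidence.

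An accuracy below the smallest distance $d_{\min}$ means exact identification, and majority voting over repetitions then makes the error probability decay exponentially. Conversely, a protocol that identifies $\theta^\star$ from $\sigma/d_{\min}^2$ rounds gives slowdown $\sigma\kappa^2$. So when $\kappa$ is polylogarithmic, the lower bound applies to identification alone.

## III. Lower Bound Analysis

The proof of Theorem 1 extracts a sketch from an arbitrary protocol. For each hypothesis we find a cluster at which the protocol responds linearly to the evidence. We then use the protocol's own messages to encode that linear response. Lemmas 1–3 are proved in the Appendix.

**Lemma 1 (Normalization).** *If $\pi$ is balanced at scale $r$, then $\sum_i\mathbb E_0\,y_i(S_i^1;\theta)^2\le r^2$ on its support, and $\alpha/64\le\mathbb E_0\|Y\|^2\le1$. An $\omega$-contractive sketch satisfies $\mathbb E_0\|G\|^2\le4$ and $\mathbb E_0\langle G,Y\rangle\ge\alpha\omega/128$.*

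Fix a deterministic protocol that uses $t$ rounds. For a set $C$ of agents, let $X_C$ be their signals. Let $\Pi_C$ record all messages between $C$ and $\bar C$, together with the output of agent 1 if $1\in C$. Let $b_C$ be the expected charge of these messages under $\mathbb P_0$. Call a random variable *outer for $C$* if it is a function of $(\Pi_C,X_{\bar C})$. Define the subspace
$$\mathcal H_C=\big\{\mathbb E_0[f(X_C)\mid\Pi_C]\ :\ \mathbb E_0f=0\big\}\subset L^2(\mathbb P_0).$$

**Lemma 2 (Cuts).** *Under $\mathbb P_0$:*

*(a) $X_C$ and $X_{\bar C}$ are independent given $\Pi_C$. Hence $\mathbb E_0[f(X_C)Z]=\mathbb E_0\big[\mathbb E_0[f|\Pi_C]\,Z\big]$ whenever $Z$ is outer for $C$.*

*(b) $\Pi_{C'}$ is outer for $C$ if $C'\supseteq C$ or $C'\cap C=\emptyset$.*

*(c) $\mathcal H_C\perp\mathcal H_{C'}$ if $C\cap C'=\emptyset$.*

*(d) $H(\Pi_C)=O(\lambda)(1+b_C)$.*

Write $W_C(\theta)=\prod_{i\in C}\prod_{\tau\le t}(1+y_i(S_i^\tau;\theta))$ for the likelihood ratio of $X_C$.

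**Lemma 3 (A form of Jayram's inequality [22]).** *Let $C_1,\dots,C_k$ partition the agents, and let $\mathcal E$ be an event determined by the output of agent 1. Then*
$$\big(\mathbb P_\theta(\mathcal E)-\mathbb P_0(\mathcal E)\big)^2\le4\sum_{a=1}^k\mathbb E_0\big(\mathbb E_0[W_{C_a}(\theta)\mid\Pi_{C_a}]-1\big)^2 .$$

We also use the hierarchical cut decomposition of Fakcharoenphol, Rao and Talwar, with its levels shifted by a constant.

**Lemma 4 ([23]).** *There is a random hierarchy such that, for every edge $e$ of the graph,*
$$\mathbb E\sum_{j<L}2^j\,\mathbf 1\{\mathcal P_j\text{ separates the ends of }e\}=O(\log n).$$

*Proof (Theorem 1).* Let $\pi$ be balanced at scale $r$. Take a protocol of accuracy $r/4$ and cost at most $B(\sigma)$ that uses $t=\lceil16\sigma/r^2\rceil$ rounds. Put $A=tr^2$, so that $16\le A\le17\sigma$. Fix the public randomness so that the success probability averaged over $\pi$ is at least $0.9$. Steps 1–4 apply to any hierarchy, and Step 5 chooses one.

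*Step 1: The output separates many hypotheses from $\mathbb P_0$.* Let $\mathcal E_\theta$ be the event that the output of agent 1 is within $r/4$ of $\theta$. For any fixed output, the hypotheses for which this occurs form a set of diameter at most $r/2$. Hence $\sum_\theta\pi(\theta)\mathbb P_0(\mathcal E_\theta)\le1/2$. The average of $\mathbb P_\theta(\mathcal E_\theta)-\mathbb P_0(\mathcal E_\theta)$ is thus at least $0.4$, so
$$\Theta_1=\{\theta\in\operatorname{supp}\pi:\mathbb P_\theta(\mathcal E_\theta)-\mathbb P_0(\mathcal E_\theta)\ge1/5\}$$
has mass at least $1/4$.

*Step 2: Homes.* Fix $\theta\in\Theta_1$ and put
$$Y^t_C=\sum_{i\in C}\sum_{\tau\le t}y_i(S_i^\tau;\theta),\qquad A_C=\mathbb E_0(Y_C^t)^2,\qquad Z_C=\mathbb E_0[Y^t_C\mid\Pi_C].$$
The quantity $A_C$ is additive over agents, with total at most $A$ by Lemma 1. Call a cluster *light* if $A_C\le\eta:=1/(400A)$, and *heavy* otherwise. We construct a home $h(\theta)$ and a centered random variable $F(\theta)$ with
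$$\mathbb E_0F(\theta)^2=1,\qquad\mathbb E_0\big[F(\theta)\,Y^t_{h(\theta)}\big]\ge z_0:=\frac1{400A\sqrt L}. \tag{6}$$

If some $C\in\mathcal P_0$ is heavy, take $h(\theta)=C$ and $F(\theta)=Y_C^t/\sqrt{A_C}$. Then (6) holds because $\sqrt\eta\ge z_0$.

Suppose instead that all of $\mathcal P_0$ is light. The root is heavy, since otherwise $\chi^2(\mathbb P_\theta\|\mathbb P_0)\le e^\eta-1<1/25$, contradicting $\theta\in\Theta_1$. Thus the light clusters with a heavy parent form a partition $\mathcal L$ of the agents.

The terms in the expansion of the product $W_C$ are orthogonal. For light $C$ this gives
$$\mathbb E_0(W_C-1-Y_C^t)^2\le e^{A_C}-1-A_C\le A_C^2 .$$
Lemma 3 now yields
$$\frac1{25}\le8\sum_{C\in\mathcal L}\big(\mathbb E_0Z_C^2+A_C^2\big)\le8\sum_{C\in\mathcal L}\mathbb E_0Z_C^2+8\eta A,$$
and so $\sum_{C\in\mathcal L}\mathbb E_0Z_C^2\ge1/400$.

There are at most $LA/\eta=400LA^2$ heavy clusters. One of them, which we take as $h(\theta)$, therefore satisfies
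$$z^2:=\sum_{C\text{ light child of }h(\theta)}\mathbb E_0Z_C^2\ \ge\ z_0^2 .$$
Let $F(\theta)$ be $z^{-1}$ times the sum of these $Z_C$. For any two children $C,C'$ of $h(\theta)$, Lemma 2 gives $\mathbb E_0[Z_CY^t_{C'}]=\mathbb E_0[Z_CZ_{C'}]$, which is zero unless $C=C'$. This proves (6).

For $\theta\notin\Theta_1$, set $F(\theta)=0$ and let the home be the root.

*Step 3: The sketch.* For $i\in h(\theta)$, define
$$g_{i,\tau}(s;\theta)=\mathbb E_0[F(\theta)\mid S_i^\tau=s],\qquad g_i^0=\frac1t\sum_{\tau\le t}g_{i,\tau}.$$
Set both to zero for $i\notin h(\theta)$. Let $G^0$ and $G_C^0$ be the sums of the $g_i^0$ over $t_0$ rounds, as in Section II.

Bessel's inequality gives $\sum_{i,\tau}\mathbb E_0\,g_{i,\tau}(S_i^\tau;\theta)^2\le1$, and hence $\mathbb E_0\|G^0\|^2\le t_0/t\le1$. By (6) and $t_0/t\ge1/(2A)$,
$$\zeta:=\mathbb E_0\langle G^0,Y\rangle=\frac{t_0}t\sum_{\theta\in\Theta_1}\pi(\theta)\,\mathbb E_0\big[F(\theta)Y^t_{h(\theta)}\big]\ge\frac{z_0}{8A}.$$
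Thus $\omega\le\zeta^2$ if $c$ is small, and $\zeta\le1$ by Cauchy–Schwarz. With $g_i=\zeta g_i^0$,
$$\mathbb E_0\|G-Y\|^2\le\mathbb E_0\|Y\|^2-\zeta^2\le(1-\omega)\,\mathbb E_0\|Y\|^2 .$$

*Step 4: Codes for the partial sums.* For $\theta\in\Theta_C$, let $F_C(\theta)$ be the orthogonal projection of $F(\theta)$ onto $\mathcal H_C$. The vector $F_C$ is a centered function of $\Pi_C$. Lemma 2(c) and Bessel's inequality, applied at each level, give
$$\sum_C\mathbb E_0\|F_C\|^2\le L. \tag{7}$$

If $\theta\in\Theta_C$, then $F(\theta)$ is a function of the transcripts of the children of $h(\theta)$. Each of these children contains $C$ or is disjoint from it, so $F(\theta)$ is outer for $C$. For every centered $f(X_C)$ it follows that
$$\mathbb E_0[fF(\theta)]=\mathbb E_0\big[\mathbb E_0[f|\Pi_C]\,F(\theta)\big]=\mathbb E_0\big[\mathbb E_0[f|\Pi_C]\,F_C(\theta)\big]=\mathbb E_0[fF_C(\theta)].$$
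In particular,
$$\mathbb E_0[F_C(\theta)\mid S_i^\tau]=g_{i,\tau}(S_i^\tau;\theta)\qquad(i\in C,\ \theta\in\Theta_C). \tag{8}$$

We isolate these first-order terms by resampling. Put $p=(\omega^3/2L)^{1/2}$. Given the $t_0$ rounds of signals that define $G_C$, build a $t$-round input $\tilde X$ as follows. Draw all its entries afresh from $\mathbb P_0$, and draw a uniform shift $u\in\mathbb Z_t$. For each $i\in C$ and $\tau\le t_0$, independently with probability $p$, overwrite the entry of agent $i$ at time $\tau+u \pmod t$ by $S_i^\tau$. The marginal law of $\tilde X$ is $\mathbb P_0$.

Write the Efron–Stein decomposition of $F_C$ as $\sum_{\mathcal I\ne\emptyset}F_{C,\mathcal I}$, where $\mathcal I$ ranges over sets of entries. The terms are orthogonal, and each has mean zero in every entry on which it depends [25, Ch. 8].

Condition on the given signals and on $u$. The mean of $F_C(\tilde X)$ is then $\sum_{\mathcal I}p^{|\mathcal I|}F_{C,\mathcal I}$, evaluated at those signals, where $\mathcal I$ ranges over sets of entries eligible for overwriting. The terms with $|\mathcal I|\ge2$ have total second moment at most $p^4\,\mathbb E_0\|F_C\|^2$. By (8), the terms with $|\mathcal I|=1$ average over $u$ to $pG_C^0$. By Jensen's inequality, $F_C(\tilde X)/p$ therefore estimates $G_C^0$ with mean squared bias at most $p^2\,\mathbb E_0\|F_C\|^2$.

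Let $\hat G_C$ be the average of $\zeta F_C(\tilde X)/p$ over $\lceil p^{-4}\rceil$ conditionally independent copies of $\tilde X$. Its expected conditional variance is also at most $p^2\,\mathbb E_0\|F_C\|^2$. Hence
$$D_C:=\mathbb E_0\|\hat G_C-G_C\|^2\le2p^2\,\mathbb E_0\|F_C\|^2,$$
and (7) gives $\sum_CD_C\le\omega^3$. Moreover, $\hat G_C$ is a function of $\lceil p^{-4}\rceil$ transcripts, each distributed as $\Pi_C$. By Lemma 2(d),
$$R_C(D_C)\le H(\hat G_C)\le O(\lambda^3\omega^{-6})(1+b_C). \tag{9}$$

*Step 5: The hierarchy.* Load each edge with its expected charge under $\mathbb P_0$, plus one if it belongs to a fixed spanning tree. The total load is at most $B(\sigma)+n$. Every cluster other than the whole set has a tree edge leaving it, so $1+b_C$ is at most the load on its boundary. Clusters equal to $[n]$ have $b_C=0$ and total weight at most $2n$. Lemma 4 therefore provides a hierarchy with
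$$\sum_Cw_C(1+b_C)=O(\lambda)\big(B(\sigma)+n\big).$$
Combining this with (9) and taking the supremum over $(\pi,r)$ proves the theorem. ∎

## IV. Upper Bound Analysis

The rate $R_C$ is defined for the exact partial sum $G_C$, but the head of $C$ holds only a noisy copy of it. Rounding to a nearest codeword could double the inherited error at every level, which would cost a power of $n$. The next lemma, proved in the Appendix, shows that $Q_C$ passes this error on with coefficient one.

**Lemma 5 (Stable compression).** *For every input $x$ and every law $\nu'$ on the support of $\rho_C$,*
$$\mathbb E\|Q_C(x)-\bar\nu'\|^2+\beta_CD_{\rm KL}(\nu_x\|\rho_C)\le\|x-\bar\nu'\|^2+\psi_C(\nu').$$

**Lemma 6 (Channel simulation [24]).** *Let two parties share an i.i.d. sequence with law $\rho$ on a finite set. A sender who knows $\nu\ll\rho$ can indicate an entry of the sequence whose law is exactly $\nu$, using a prefix-free message of expected length $O(1+D_{\rm KL}(\nu\|\rho))$. The receiver need not know $\nu$.*

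*Proof (Theorem 2).* The algorithm maintains $\operatorname{diam}\mathcal V\le r$. A set of diameter at most $r/2$ contains at most one end of each pair used in line 2. Thus $\pi$ is balanced at scale $r$.

*Step 1: One pass under $\mathbb P_0$.* Ignore the budget for now. Put $\gamma=\omega^{3/2}$, $e_{-1}=0$, and
$$e_j^2=\sum_{C\in\mathcal P_j}\mathbb E_0\|\hat x_C-G_C\|^2\qquad(0\le j<L).$$
The errors of disjoint clusters are independent and centered, so their second moments add. Hence
$$\sum_{C\in\mathcal P_j}\mathbb E_0\|x_C-G_C\|^2\le e_{j-1}^2 .$$
For the same reason, the hypotheses with homes at level $j$ contribute at most $e_{j-1}^2$ to $\mathbb E_0\|U-G\|^2$.

Let $\nu'_C$ be the conditional law of $\hat G_C$ given $G_C$. Jensen's inequality gives $\sum_C\mathbb E_0\|\bar\nu'_C-G_C\|^2\le\gamma^2$. By Lemma 1, $\sum_C\mathbb E_0\|G_C\|^2\le4L$, so $\sum_C\mathbb E_0\|\hat G_C\|^2\le10L$. Also $\mathbb E_0D_{\rm KL}(\nu'_C\|\rho_C)=R_C(D_C)$. The choices of $J$ and $\beta_C$ then give $\sum_C\mathbb E_0\psi_C(\nu'_C)\le2\gamma^2$.

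Apply Lemma 5 with $\nu'=\nu'_C$, sum over a level, and use the triangle inequality:
$$\sum_{C\in\mathcal P_j}\mathbb E_0\Big[\|Q_C(x_C)-\bar\nu'_C\|^2+\beta_CD_{\rm KL}(\nu_{x_C}\|\rho_C)\Big]\le(e_{j-1}+\gamma)^2+2\gamma^2\le(e_{j-1}+2\gamma)^2. \tag{10}$$
Since $G_C$ has mean zero, centering $Q_C(x_C)$ does not increase its error. Another triangle inequality gives $e_j\le e_{j-1}+3\gamma$, so $e_j\le3(j+1)\gamma$. Summing over levels,
$$\mathbb E_0\|U-G\|^2\le9L^3\omega^3,\qquad\sum_Cw_C\,\mathbb E_0D_{\rm KL}(\nu_{x_C}\|\rho_C)\le9L^3\Lambda. \tag{11}$$

The message of $C$ travels fewer than $2w_C$ hops. By Lemma 6 and (11), a pass transmits $O(JL^3\Lambda)$ bits in expectation. Put $\xi=\frac13(\delta/6)^4(\alpha/8)^2$. By Markov's inequality, there is a budget $\bar B=O(JL^3\Lambda/\xi)$ with $\mathbb P_0(\text{abort})\le\xi$.

To enforce the budget, the agents add up the pending transmissions over a spanning tree before each level, capping the sum at $\bar B+1$. This takes $O(nL\log\bar B)$ bits per pass. Since $\Lambda\ge n$, we may take $\bar B\ge n$, and the overhead is $O(\lambda^2\bar B)$.

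*Step 2: One pass under a hypothesis.* Let $\theta,\theta'\in\operatorname{supp}\pi$. By Lemma 1, the likelihood ratio of $\mathbb P_{\theta'}$ to $\mathbb P_0$ over $t_0$ rounds has second moment at most $e<3$. Because $G$ is additive,
$$\mathbb E_{\theta'}G(\theta)=\mathbb E_0[G(\theta)Y(\theta')],\qquad\sum_{\theta'}\pi(\theta')\,\mathbb E_{\theta'}G(\theta)=0. \tag{12}$$
The square of the first expression is at most $\mathbb E_0G(\theta)^2$. The variance of $G(\theta)$ under $\mathbb P_{\theta'}$ is at most $\alpha^{-1}\mathbb E_0G(\theta)^2$, because $\ell_i\le q_i/\alpha$. Hence
$$\mathbb E_{\theta'}G(\theta)^2\le v(\theta):=2\alpha^{-1}\mathbb E_0G(\theta)^2,\qquad\sum_\theta\pi(\theta)v(\theta)\le8/\alpha .$$

In each coordinate, $|T-G|\le|U-G|+G^2/M+|G|\,\mathbf 1\{\text{abort}\}$. By Cauchy–Schwarz, uniformly in $\theta'$,
$$\mathbb E_{\theta'}|T(\theta)-G(\theta)|\le\varepsilon(\theta):=\sqrt{3\,\mathbb E_0(U(\theta)-G(\theta))^2}+\frac{v(\theta)}M+(3\xi)^{1/4}\sqrt{v(\theta)} .$$
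The $\pi$-averages of the three terms are at most $\sqrt{27L^3\omega^3}$, $\delta/6$ and $\delta/6$. The first is also at most $\delta/6$, because $\omega\le c\alpha^2/L^3$. Therefore (12) and Lemma 1 give
$$\sum_\theta\pi(\theta)\big(\Phi(\theta,\theta)-\bar\Phi(\theta)\big)\ge\mathbb E_0\langle G,Y\rangle-2\sum_\theta\pi(\theta)\varepsilon(\theta)\ge2\delta-\delta=\delta .$$
Each difference on the left is at most $2M$, so $\pi(\Gamma)\ge\delta/(4M)$.

*Step 3: Progress.* Suppose line 4 broadcasts $\theta$ and deletes a set of $\pi$-mass $x$. The differences $\Phi(\theta,\theta')-\bar\Phi(\theta)$ average to zero over $\theta'\sim\pi$. They are at least $\delta/8$ on the survivors and at least $-2M$ elsewhere. Thus $(1-x)\delta/8\le2Mx$, which gives $x\ge\delta/(17M)$. If nothing is broadcast, the deleted mass is $\pi(\Gamma)$.

In either case, at least a fraction $\delta/(17M)$ of the pairs in line 2 disappears. There are at most $m^2$ pairs, and at most $1+\log\kappa$ values of $r$ reach line 2. Hence lines 2–4 run at most $N_0=O(\lambda^2M/\delta)$ times, whatever the signals are.

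*Step 4: Correctness and cost.* Take $K=O\big((M/\delta)^2\log(mN_0)\big)$. The passes use fresh signals and fresh randomness. By Hoeffding's inequality and a union bound, with probability at least $0.9$ every estimate in the run satisfies
$$|\hat\Phi(\theta)-\Phi(\theta,\theta^\star)|\le\delta/8 .$$
This does not require $\theta^\star\in\operatorname{supp}\pi$.

On this event, a broadcast $\theta$ satisfies $\Phi(\theta,\theta^\star)\ge\bar\Phi(\theta)+\delta/8$, so $\theta^\star$ survives. If $\theta^\star\in\Gamma$, then $\hat\Phi(\theta^\star)\ge\bar\Phi(\theta^\star)+3\delta/8$, so a broadcast does occur. Thus $\theta^\star$ is never deleted, and the output is within $r_\star$ of it.

The run uses at most $N_0K/r_\star^2$ rounds. Each pass takes $O(\lambda^2\bar B)$ bits, and line 4 takes $O(n\log m)$ bits over a spanning tree. A fixed schedule needs $N_0Kn^{O(1)}$ steps, so time stamps multiply the cost by $O(\log(nN_0K))$. Since $1/\alpha\le1/\omega$, the numbers $N_0$, $K$ and $\bar B/\Lambda$ are all $(\lambda/\omega)^{O(1)}$. ∎

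## V. The Rank Formula and an Example

*Proof (Theorem 3).* For the second inequality, note that $G_C$ lies in a space of dimension $k_C=\operatorname{rank}\mathbf G_C$. Take $D_C=\omega^3\,\mathbb E_0\|G_C\|^2/(4L)$, so that $\sum_CD_C\le\omega^3$. Adding isotropic Gaussian noise of total variance $D_C$ in that space shows that $R_C(D_C)\le\frac{k_C}2\log(1+4L\omega^{-3})$.

For the first inequality, take any feasible point of (4). We approximate each block by one of low rank, and then make these approximations consistent.

*One block.* Let $N_{i,s}$ count the occurrences of $s$ at agent $i$ in $t_0$ rounds. Let $\mathbf z$ have entries $(N_{i,s}-t_0q_i(s))/\sqrt{t_0q_i(s)}$ for $i\in C$. Then
$$\sqrt{\pi(\theta)}\,G_C(\theta)=\sqrt{t_0}\,(\mathbf G_C\mathbf z)_\theta .$$
The covariance of $\mathbf z$ is an orthogonal projection that fixes the rows of $\mathbf G_C$. Since $q_i\ge\alpha$, Hoeffding's lemma gives $\mathbb E_0e^{\mathbf v^\top\mathbf z}\le e^{\|\mathbf v\|_2^2/(2\alpha)}$ for all $\mathbf v$.

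Generate an optimal $\hat G_C$ from $G_C$. Let $\boldsymbol\Sigma\preceq\mathbf I$ be the covariance of $\bar{\mathbf z}=\mathbb E_0[\mathbf z|\hat G_C]$. Apply the Donsker–Varadhan inequality to each conditional law of $\mathbf z$, with $\mathbf v=\alpha\bar{\mathbf z}$. Averaging gives
$$\operatorname{tr}\boldsymbol\Sigma\le\frac2\alpha I(\mathbf z;\hat G_C)=\frac2\alpha R_C(D_C).$$
Let $\mathbf P$ project onto the eigenspaces of $\boldsymbol\Sigma$ with eigenvalues above $1/2$. Its rank is at most $4R_C(D_C)/\alpha$. The conditional mean minimizes squared error, so
$$D_C\ge t_0\operatorname{tr}\big(\mathbf G_C(\mathbf I-\boldsymbol\Sigma)\mathbf G_C^\top\big)\ge\frac{t_0}2\|\mathbf G_C(\mathbf I-\mathbf P)\|_F^2 .$$
Let $\mathbf E_C$ be the orthogonal projection onto the column span of $\mathbf G_C\mathbf P$. Then
$$\operatorname{rank}\mathbf E_C\le4R_C(D_C)/\alpha,\qquad t_0\|(\mathbf I-\mathbf E_C)\mathbf G_C\|_F^2\le2D_C .$$

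*All blocks.* Start from $\tilde{\mathbf G}=\mathbf G$. Visit the clusters from the bottom up, replacing the block $\tilde{\mathbf G}_C$ by $\mathbf E_C\tilde{\mathbf G}_C$. This keeps the features centered and supported in their homes. It multiplies the block of each descendant on the left by a matrix, so it cannot raise that block's rank. It leaves the blocks of disjoint clusters unchanged. Moreover,
$$\|\mathbf E_C\tilde{\mathbf G}_C-\mathbf G_C\|_F^2=\|\mathbf E_C(\tilde{\mathbf G}_C-\mathbf G_C)\|_F^2+\|(\mathbf I-\mathbf E_C)\mathbf G_C\|_F^2 .$$
The final sketch therefore satisfies $\operatorname{rank}\tilde{\mathbf G}_C\le4R_C(D_C)/\alpha$ for all $C$, and
$$\mathbb E_0\|\tilde G-G\|^2\le2\omega^3\le(\omega/4)^2\,\mathbb E_0\|Y\|^2 .$$
The last step uses Lemma 1 and $\omega\le\alpha/2048$. Since $\sqrt{1-\omega}+\omega/4\le1-\omega/4$, this sketch is $(\omega/4)$-contractive. ∎

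**Setup of the Example:** Consider a torus of fixed dimension $k\ge1$, where $k=1$ is the ring. Constants below may depend on $k$. Let $m\le n$ be powers of $2^k$, and let $a_1,\dots,a_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. There are $m$ types of binary sensors, with $n/m$ agents of each type. Type $b$ has likelihood
$$\ell(s|\theta)=\frac12\Big(1+\frac{s\,a_b(\theta)}{2\sqrt n}\Big),\qquad s\in\{\pm1\}.$$
All likelihoods are at least $1/4$. All distinct hypotheses are at the same distance, whose square lies in $[1/2,1]$.

We compare two placements. In the *mixed* placement, an agent's type is its position modulo $m^{1/k}$ in each coordinate. In the *sorted* placement, the torus is cut into $m$ equal cubes, one for each type.

**Corollary 2 (Effect of Placement).** *For every sufficiently large constant $a$,*
$$B(\lambda^a)+n=\begin{cases}\tilde\Theta\big(n\,m^{1/k}\big)&\text{for the mixed placement},\\[2pt]\tilde\Theta\big(n+m\,n^{1/k}\big)&\text{for the sorted placement}.\end{cases}$$

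*Proof.* By Theorems 1–3, it suffices to evaluate $\mathcal K(\omega)$ up to factors $(\lambda/\omega)^{O(1)}$.

*Upper bounds.* For any balanced prior, take $\mathbf G=\mathbf Y$ and a hierarchy of dyadic cubes with side $w=\Theta(2^j)$ at level $j$. Put all homes at the lowest cluster equal to the whole torus. The rank of a block is at most the number of types in its cube. This number is $\min\{w^k,m\}$ in the mixed placement and $\max\{1,w^km/n\}$ in the sorted one. A level has $n/w^k$ cubes, so it costs $O(nm^{1/k})$ and $O(n+mn^{1/k})$, respectively. The levels from the homes upward cost $O(n)$ in total.

*Lower bounds.* Take the uniform prior, with $r$ equal to the common distance, and any $\omega$-contractive sketch. Here $t_0\le2$, so Lemma 1 gives $\|\mathbf G\|_F\le2$ and $\operatorname{tr}(\mathbf G^\top\mathbf Y)=\Omega(\omega)$.

Every entry of $\mathbf Y$ is $O((nm)^{-1/2})$. Both columns of an agent of type $b$ are $O((nm)^{-1/2})$ multiples of the vector $a_b$ with its mean removed. The $a_b$ are orthogonal. Hence, if $C$ has at most $u$ agents of each type, the corresponding block satisfies $\|\mathbf Y_C\|_{\rm op}^2=O(u/n)$.

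Fix a level $j<L$ whose clusters have at most $u$ agents of each type. Each of these clusters has at most $2^{(j+1)k}$ agents. Split the rows according to whether their home is at level at most $j$. Apply Cauchy–Schwarz to the first group. For the second, use
$$\operatorname{tr}(\mathbf G_C^\top\mathbf Y_C)\le\|\mathbf G_C\|_F\sqrt{\operatorname{rank}\mathbf G_C}\;\|\mathbf Y_C\|_{\rm op}.$$
This gives
$$\omega\le O\Big(\sqrt{2^{(j+1)k}/n}\Big)+O\Big(\sqrt{\tfrac un\textstyle\sum_{C\in\mathcal P_j}\operatorname{rank}\mathbf G_C}\Big).$$
Whenever $2^{(j+1)k}\le c\omega^2n$, level $j$ therefore costs $\Omega(2^j\omega^2n/u)$.

For the sorted placement, take the largest such $j$ and $u=n/m$. For the mixed placement, take the largest $j$ with $2^{(j+1)k}\le c\omega^2m$. Agents of the same type are at least $m^{1/k}$ hops apart, so $u=1$. The trivial bound $\mathcal K\ge n$ supplies the additive term $n$, and it also covers the case in which no such $j\ge0$ exists. ∎

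For $k=2$ and $m=\sqrt n$, the two costs are $\tilde\Theta(n^{5/4})$ and $\tilde\Theta(n)$. The two instances share their graph, their sensors, and all network-wide divergences between hypotheses. No bound expressed through those data alone, as the guarantees of [1] are, can determine the bit cost.

## VI. Conclusions and Future Work

We characterized the bits needed to learn at nearly the centralized speed, for every connected network and every finite model with bounded likelihood ratios. The mean-square contraction used in [1] as a sufficient condition is also necessary, once it is imposed on the summed belief updates and charged across clusters. Beyond an additive $n$ bits, no interactive scheme improves on Algorithm 1 by more than polylogarithmic factors in this regime.

Three questions remain open. Our losses are polynomial in the slowdown, so we do not determine the tradeoff for protocols that are polynomially slower than a centralized observer. We give no efficient method for finding the best sketch. Finally, the lower bound also holds when likelihoods are private or hypotheses conflict, since those problems are harder, but we do not claim a matching upper bound for them.

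## Appendix

### A. Proof of Lemma 1

The distance (2) is Euclidean, so it extends to the barycenter $q=(q_i)$. By convexity, $d(\theta,q)\le r$ on the support of $\pi$. Assumption 1(a) gives
$$\min_\vartheta\ell_i(s|\vartheta)\le q_i(s)\le\alpha^{-1}\min_\vartheta\ell_i(s|\vartheta).$$
Therefore
$$\alpha\,d(\theta,q)^2\le\sum_i\mathbb E_0\,y_i(S_i^1;\theta)^2\le d(\theta,q)^2\le r^2 .$$
The hypotheses within $r/4$ of $q$ form a set of diameter at most $r/2$, so the others have mass at least $1/2$. Since $1/2\le t_0r^2\le1$, the bounds on $\mathbb E_0\|Y\|^2$ follow.

Finally, (3) and the triangle inequality give $\mathbb E_0\|G\|^2\le4\,\mathbb E_0\|Y\|^2$. Expanding (3) gives $2\,\mathbb E_0\langle G,Y\rangle\ge\omega\,\mathbb E_0\|Y\|^2$. ∎

### B. Proof of Lemma 2

(a) A value of $\Pi_C$ occurs exactly when each side of the cut, fed the incoming messages recorded in that value, produces its own recorded messages and output. This is a condition on $X_C$ intersected with a condition on $X_{\bar C}$. Conditioning a product measure on such an event preserves independence.

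(b) The pair $(\Pi_C,X_{\bar C})$ determines the output of agent 1 and everything sent or received by agents outside $C$. In both cases, every message crossing the boundary of $C'$ has an end outside $C$.

(c) Let $f(X_C)$ and $f'(X_{C'})$ be centered. Applying (a) and (b), first to $C$ and then to $C'$, gives
$$\mathbb E_0\big[\mathbb E_0[f|\Pi_C]\,\mathbb E_0[f'|\Pi_{C'}]\big]=\mathbb E_0\big[f\,\mathbb E_0[f'|\Pi_{C'}]\big]=\mathbb E_0[ff']=0 .$$

(d) List the nonempty messages, each with a continuation flag, its directed edge, its step, and a self-delimiting copy of its content. This takes $O(\lambda)$ times their charge. Append an end flag and the output, if it is recorded. The entropy is at most the expected length of this prefix-free code. ∎

### C. Proof of Lemma 3

We reproduce the argument of [22] in our notation. Put $\Pi=(\Pi_{C_1},\dots,\Pi_{C_k})$ and $r_a=\mathbb E_0[W_{C_a}(\theta)|\Pi_{C_a}]$. For $\mathcal A\subseteq[k]$, repeated use of Lemma 2(a) and (b) gives
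$$\mathbb E_0\Big[\prod_{a\in\mathcal A}W_{C_a}(\theta)\,\Big|\,\Pi\Big]=\prod_{a\in\mathcal A}r_a .$$
Thus $u_{\mathcal A}=\prod_{a\in\mathcal A}\sqrt{r_a}$ is a unit vector in $L^2(\mathbb P_0)$. Put $\varphi(\mathcal A)=\mathbb E_0(u_{\mathcal A}-1)^2$. For disjoint $\mathcal A$ and $\mathcal B$,
$$\mathbb E_0(u_{\mathcal A}-u_{\mathcal B})^2=2-2\,\mathbb E_0u_{\mathcal A\cup\mathcal B}=\varphi(\mathcal A\cup\mathcal B).$$

Any vectors $x_1,\dots,x_l$ in a Hilbert space satisfy $\sum_{a<b}\|x_a-x_b\|^2\le l\sum_a\|x_a\|^2$. For disjoint blocks $\mathcal A_1,\dots,\mathcal A_l$, it follows that
$$\sum_{a<b}\varphi(\mathcal A_a\cup\mathcal A_b)\le l\sum_a\varphi(\mathcal A_a).$$
For even $l$, a random perfect matching contains each pair with probability $1/(l-1)$. So the blocks can be merged in pairs while multiplying the sum of their $\varphi$-values by at most $l/(l-1)$.

Start from the singletons, padded with empty blocks to a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$,
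$$\varphi([k])\le4\sum_a\mathbb E_0(\sqrt{r_a}-1)^2\le4\sum_a\mathbb E_0(r_a-1)^2 .$$
The left side is the squared Hellinger distance between the laws of $\Pi$ under $\mathbb P_\theta$ and $\mathbb P_0$. It bounds the squared total variation distance, and $\mathcal E$ is determined by $\Pi$. ∎

### D. Proof of Lemma 5

Put $\Psi(\nu)=\|\bar\nu-x\|^2+\psi_C(\nu)$. The function $\psi_C$ is convex. For $0<u<1$, optimality of $\nu_x$ gives
$$\Psi(\nu_x)\le\Psi\big((1-u)\nu_x+u\nu'\big)\le(1-u)\Psi(\nu_x)+u\Psi(\nu')-u(1-u)\|\bar\nu_x-\bar\nu'\|^2 .$$
Rearranging, dividing by $u$, and letting $u\to0$ yields $\|\bar\nu_x-\bar\nu'\|^2+\psi_C(\nu_x)\le\Psi(\nu')$. Since $Q_C(x)$ is an average of $J$ independent draws from $\nu_x$,
$$\mathbb E\|Q_C(x)-\bar\nu'\|^2\le\|\bar\nu_x-\bar\nu'\|^2+\frac1J\,\mathbb E_{V\sim\nu_x}\|V\|^2 .$$
Adding $\beta_CD_{\rm KL}(\nu_x\|\rho_C)$ to both sides proves the lemma. ∎
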